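# Online Learning with a Hint on Uniformly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online linear optimization with a hint, the player sees a direction weakly correlated with the loss vector before acting. The known regret bound on $q$-uniformly convex sets with $q>2$ is $\mathcal O(T^{(q-2)/(q-1)})$, which improves on $\sqrt T$ only for $q<3$. We prove the bound $\mathcal O\big((T\min\{n,T\})^{(q-2)/(2q-2)}\big)$ for every such set in $\mathbb R^n$, and show that it is optimal on $\ell_q$ balls. This proves, in every fixed dimension, the conjecture of Dekel, Flajolet, Haghtalab and Jaillet that the optimal rate tends to $\sqrt T$ as $q\to\infty$. For an arbitrary convex body, we determine the minimax regret up to a factor $\log T$ and a constant factor in the quality of the hints. We also show that hints yield $o(\sqrt T)$ regret exactly on strictly convex sets. The algorithm adapts the gauge barrier that Kerdreux, Roux, d'Aspremont and Pokutta designed for linear bandits.

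## 1 Introduction

We study online linear optimization with a hint. Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with $n\ge2$, a convex body $\mathcal K\subset\mathbb R^n$, and a *hint quality* $\beta\in(0,1/2]$. In round $t\le T$, the adversary picks a loss vector $c_t$ and a hint $h_t$ with
$$\|h_t\|\le 1,\qquad \|c_t\|_*\le 1,\qquad \langle c_t,h_t\rangle\ge\beta\|c_t\|_*. \tag{Hint}$$
The player sees $h_t$, chooses $a_t\in\mathcal K$, and then sees $c_t$. Its regret is
$$R_T\triangleq\sum_{t=1}^T\langle c_t,a_t\rangle-\min_{a\in\mathcal K}\sum_{t=1}^T\langle c_t,a\rangle. \tag{Regret}$$
We write $V_T(\beta)$, or $V_T$, for the minimax expected regret. Our upper bounds use deterministic players and our lower bounds use oblivious adversaries. Since $c_t=0$ is allowed, $V_T$ is nonnegative and nondecreasing in $T$.

Dekel, Flajolet, Haghtalab and Jaillet [DFHJ17] introduced this model. They proved that the regret is $\mathcal O(\log T)$ on strongly convex sets and $\Omega(\sqrt T)$ on polytopes. On $q$-uniformly convex sets with $q>2$, they obtained $\mathcal O(T^{(q-2)/(q-1)})$. They conjectured that this bound is suboptimal and that the optimal rate tends to $\sqrt T$ as $q\to\infty$. They measure hints in the Euclidean norm; for a fixed set, changing the norm only changes constants.

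Bhaskara, Cutkosky, Kumar and Purohit [BCKP20a] showed that the exponent $(q-2)/(q-1)$ cannot be improved if the dimension grows with $T$. In fixed dimension the conjecture has, to our knowledge, remained open. For instance, no bound $o(\sqrt T)$ was known for the planar $\ell_3$ ball, where the answer turns out to be $T^{1/4}$. Our aim is to find the optimal rate in every dimension.

We start from the bandit algorithm of Kerdreux, Roux, d'Aspremont and Pokutta [KRdP21], which extends the Euclidean construction of [BCK12]. It uses the barrier
$$-\ln(1-\|x\|_{\mathcal K})-\|x\|_{\mathcal K}. \tag{Gauge Barrier}$$
On a strongly convex set, the cost of one mirror descent step at $x$ is then proportional to the *slack* $1-\|x\|_{\mathcal K}$. The bandit algorithm spends this slack on exploration. We spend it on the hint, which produces a gain that is also proportional to the slack and cancels the cost. The difficulty is to obtain a cost of this form on flatter sets with a barrier of small range. We do so by splitting the barrier into dyadic layers and adding curvature to each layer, one cap of $\mathcal K$ at a time.

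**Related Work.** Moving a base iterate against the hint is the method of [DFHJ17], and [BCKP20a] moves it by an amount comparable to the slack. Our base iterate is different. Other work treats wrong hints [BCKP20a], several hints [BCKP20b], few hints [BCKP21] and bandit feedback [BCKP23]. Our lower bound for $\ell_q$ balls uses the drift-plus-random-signs construction of [BCKP20a], keeping track of $n$ and $\beta$.

Curvature also helps without hints when the cumulative loss grows linearly [HLGS17, KdP21]. For stochastic losses with nonzero mean, Tsuchiya and Ito [TI24] obtain the exponent $(q-2)/(2q-2)$ up to a logarithmic factor. There, one direction is favorable throughout. Here the favorable direction may change arbitrarily in every round.

We measure the difficulty of a cap by its sequential Rademacher complexity [RST15], with an offset in the spirit of [RS14]. Building regularizers from martingale bounds goes back to [Enf72, Pis75], and to [SST11] in online learning. Our use of the Prékopa–Leindler inequality follows [Mau91, BL00].

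**Contribution.** We prove three results.

1. On every $(\alpha,q)$-uniformly convex body with $q>2$, the regret is $\mathcal O_q\big((\alpha\beta)^{-1/(q-1)}(T\min\{n,T\})^{(q-2)/(2q-2)}\big)$ (Theorem 3.1). The body need not be symmetric or smooth.
2. On $\ell_q$ balls, we determine $V_T$ for all $n$, $T$ and $\beta$, up to a factor depending only on $q$ (Theorem 3.2).
3. On every convex body, $V_T$ is governed by the complexity of the caps (Theorem 3.3). In fixed dimension, strict convexity is necessary and sufficient for $o(\sqrt T)$ regret, and $q$-uniform convexity is necessary and sufficient for the rate in item 1 (Corollary 3.4).

**Outline.** Section 2 introduces caps, their complexity, and stable functions. Section 3.1 describes the algorithm. Section 3.2 proves the main results from the technical lemmas of Section 3.3. Appendix A bounds the complexity of the caps of a uniformly convex set.

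**Notations.** A convex body is a compact convex set with nonempty interior. We write $\|\cdot\|_*$ for the dual norm and $\sigma_{\mathcal C}(\theta)=\max_{x\in\mathcal C}\langle\theta,x\rangle$ for the support function. The gauge of $\mathcal K$ is $\|x\|_{\mathcal K}=\inf\{r>0:x\in r\mathcal K\}$, and $D$ is the diameter of $\mathcal K$ in $\|\cdot\|$. The exponents $q\ge2$ and $p$ satisfy $1/p+1/q=1$, and $r_+=\max\{r,0\}$. The $\epsilon_t$ are independent uniform signs. We use Khintchine's inequality $\mathbb E|\epsilon_1+\dots+\epsilon_m|\ge\sqrt{m/2}$.

## 2 Preliminaries

We first extend the slack to sets that need not be symmetric.

**Definition 2.1 (Slack and Caps).** For $\|u\|_*=1$, let $g_u(x)=\sigma_{\mathcal K}(u)-\langle u,x\rangle$. The *slack* of $x\in\mathcal K$ and the *cap* of direction $u$ and height $s>0$ are
$$d(x)\triangleq\min_{\|u\|_*=1}g_u(x),\qquad \mathcal C(u,s)\triangleq\{x\in\mathcal K: g_u(x)\le s\}.$$

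The function $d$ is concave and $1$-Lipschitz, and $d(x)$ is the radius of the largest ball centered at $x$ inside $\mathcal K$. We put $\varrho=\max_{\mathcal K} d\le D/2$. If $\mathcal K$ is symmetric and the norm is its gauge, then $d(x)=1-\|x\|_{\mathcal K}$. Caps of height at least $D$ equal $\mathcal K$.

**Definition 2.2 (Set Uniform Convexity).** The body $\mathcal K$ is $(\alpha,q)$-uniformly convex if
$$d\Big(\frac{x+y}2\Big)\ge\frac{\alpha}{4q}\|x-y\|^q\qquad\text{for all }x,y\in\mathcal K.$$

This is the midpoint case of the definition in [KRdP21], for an arbitrary norm. Clarkson's inequality shows that the unit $\ell_q$ ball satisfies it for its own norm with $\alpha=2^{2-q}$. Applying the definition to antipodal points of a largest inscribed ball gives $\varrho\ge\frac\alpha{4q}(2\varrho)^q\ge\frac\alpha2\varrho^q$. Hence
$$s\le(2s/\alpha)^{1/q}\qquad\text{for }0<s\le\varrho. \tag{1}$$

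**Definition 2.3 (Sequential Rademacher Complexity).** For a convex body $\mathcal C$, let
$$\mathfrak R_m(\mathcal C)\triangleq\sup\ \mathbb E\,\sigma_{\mathcal C}\Big(\sum_{t=1}^m\epsilon_tv_t\Big).$$
The supremum is over *predictable* sequences $v_t=v_t(\epsilon_1,\dots,\epsilon_{t-1})$ with $\|v_t\|_*\le1$. For $s>0$, put $\mathfrak R_m(s)\triangleq\sup_u\mathfrak R_m(\mathcal C(u,s))$.

The quantity $\mathfrak R_m(\mathcal C)$ is nondecreasing in $m$ and invariant under translations of $\mathcal C$.

**Lemma 2.4 (Complexity and Diameter).** If $\mathcal C$ has diameter $w$, then $w\sqrt{m/8}\le\mathfrak R_m(\mathcal C)\le w\sqrt{nm}$. If the norm is Euclidean, then $\mathfrak R_m(\mathcal C)\le w\sqrt m$.

*Proof.* Choose $v$ with $\|v\|_*=1$ and $\sigma_{\mathcal C}(v)+\sigma_{\mathcal C}(-v)=w$. The constant sequence $v_t=v$ gives the value $\frac w2\mathbb E|\sum_t\epsilon_t|\ge w\sqrt{m/8}$.

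For the upper bound, translate so that $0\in\mathcal C$. Then $\sigma_{\mathcal C}\le w\|\cdot\|_*$. John's theorem provides a Euclidean norm with $\|\cdot\|_*\le|\cdot|\le\sqrt n\|\cdot\|_*$, and $\mathbb E|\sum_t\epsilon_tv_t|^2=\sum_t\mathbb E|v_t|^2\le nm$. In the Euclidean case take $|\cdot|=\|\cdot\|_*$. ∎

The next definition describes the regularizers that we place on the caps.

**Definition 2.5 (Stable Function).** Let $J_\psi(x,y)=\psi(x)+\psi(y)-2\psi(\frac{x+y}2)$. A lower semicontinuous convex function $\psi:\mathcal C\to\mathbb R$ is *$\lambda$-stable* if
$$J_\psi(x,y)\ge\|x-y\|-\lambda\qquad\text{for all }x,y\in\mathcal C.$$

Adding an affine function to $\psi$ does not change $J_\psi$. Also, if $x$ minimizes a function $H$ over a convex set, then
$$H(y)-H(x)\ge J_H(x,y)\qquad\text{for every $y$ in that set.} \tag{2}$$

**Lemma 2.6 (Existence of Stable Functions).** For every convex body $\mathcal C$ and every $m\ge1$, there is a $(2\mathfrak R_m(\mathcal C)/m)$-stable function $\psi:\mathcal C\to[0,\mathfrak R_m(\mathcal C)]$.

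*Proof.* Write $\mathfrak R=\mathfrak R_m(\mathcal C)$ and $\lambda=2\mathfrak R/m$. For $0\le i\le m$, let $U_i(\theta)=\sup\mathbb E\,\sigma_{\mathcal C}(\theta+\sum_{t\le i}\epsilon_tv_t)$, with the supremum as in Definition 2.3. Jensen's inequality and subadditivity give $\sigma_{\mathcal C}\le U_i\le\sigma_{\mathcal C}+\mathfrak R$.

Let $\|v\|_*\le1$. Starting a predictable sequence with $v$ shows that $U_i(\theta+v)+U_i(\theta-v)\le2U_{i+1}(\theta)$. The average $U=\frac1m\sum_{i=0}^{m-1}U_i$ therefore satisfies
$$U(\theta+v)+U(\theta-v)\le2U(\theta)+\tfrac2m\big(U_m(\theta)-U_0(\theta)\big)\le2U(\theta)+\lambda.$$
Its conjugate $U^*(x)=\sup_\theta\{\langle\theta,x\rangle-U(\theta)\}$ is convex and lower semicontinuous, with values in $[-\mathfrak R,0]$ on $\mathcal C$. Given $x,y\in\mathcal C$, choose $v$ with $\langle v,x-y\rangle=\|x-y\|$. Testing $U^*(x)$ at $\theta+v$ and $U^*(y)$ at $\theta-v$ gives
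$$U^*(x)+U^*(y)\ge2\Big(\big\langle\theta,\tfrac{x+y}2\big\rangle-U(\theta)\Big)+\|x-y\|-\lambda.$$
Take the supremum over $\theta$ and set $\psi=U^*+\mathfrak R$. ∎

Uniform convexity enters the analysis through the following estimate, proved in Appendix A. It applies to every cap of height $s$.

**Lemma 2.7 (Caps of Uniformly Convex Sets).** Let $\mathcal K$ be $(\alpha,q)$-uniformly convex, and let $\mathcal C\subset\mathcal K$ be a convex body on which $d\le s$. Then, with $k=\min\{n,m\}$,
$$\mathfrak R_m(\mathcal C)\le12\,(2s/\alpha)^{1/q}\,k^{1/2-1/q}\sqrt m.$$
If the norm is Euclidean, this holds with $k=1$.

## 3 Regret Bounds with a Hint on Uniformly Convex Sets

### 3.1 A Layered Barrier for Hints

Fix $s_0>0$ and put $s_j=2^js_0$. Let $L$ be the least nonnegative integer with $\varrho<2s_L$. Then $s_j\le\varrho$ for $1\le j\le L$. We call positive integers $m_0,\dots,m_L$ *admissible* if
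$$\mathfrak R_{m_j}(4s_j)\le\Delta_j\triangleq\beta s_jm_j/2\qquad(0\le j\le L). \tag{Admissibility}$$
By Lemma 2.6, each cap $\mathcal C(u,4s_j)$ then carries a $\beta s_j$-stable function $\psi_{j,u}$ with values in $[0,\Delta_j]$. Define
$$f_{j,u}(x)=\Big(\psi_{j,u}(x)+\Delta_j\big(3-g_u(x)/s_j\big)\Big)_+\quad\text{on }\mathcal C(u,4s_j),$$
and $f_{j,u}=0$ on the rest of $\mathcal K$. Our regularizer is
$$F\triangleq2\sum_{j=0}^LG_j,\qquad G_j\triangleq\sup_{\|u\|_*=1}f_{j,u}. \tag{Layered Barrier}$$

Without the functions $\psi_{j,u}$, the layer $G_j$ would be $\Delta_j(3-d/s_j)_+$, a function of the slack alone. With equal weights $\Delta_j$, their sum grows like $\ln(1/d)$ until $d$ reaches $s_0$, so it is a truncated form of (Gauge Barrier). For $q>2$ we use weights that make it grow like $d^{-(1-2/q)}$. The functions $\psi_{j,u}$ add the curvature that a function of the slack lacks near flat parts of the boundary.

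> **Algorithm 1: Following the Leader with a Layered Barrier**
>
> **Input:** $\beta$, $s_0$, and admissible $m_0,\dots,m_L$.
>
> **For** $t=1,\dots,T$:
> 1. Choose a minimizer $x_t\in\mathcal K$ of $H_{t-1}(x)\triangleq F(x)+\sum_{i<t}\langle c_i,x\rangle$.
> 2. Receive $h_t$ and play $a_t=x_t-d(x_t)h_t$.
> 3. Observe $c_t$.

The minimizer exists because $F$ is lower semicontinuous (Lemma 3.7). The action lies in $\mathcal K$ by the definition of the slack. When the norm is the gauge of $\mathcal K$, $a_t$ is the mean of playing $x_t/\|x_t\|_{\mathcal K}$ with probability $\|x_t\|_{\mathcal K}$ and $-h_t$ otherwise. This is the sampling rule of [KRdP21], with the hint in place of the exploratory action.

Corollary 3.10 below shows that Algorithm 1 guarantees
$$R_T\le\beta s_0T+4\beta\sum_{j=0}^Ls_jm_j. \tag{3}$$

### 3.2 Main Results

**Theorem 3.1 (Hints on Uniformly Convex Sets).** Let $\mathcal K$ be $(\alpha,q)$-uniformly convex with $q\ge2$, and let $k=\min\{n,T\}$. With suitable parameters, Algorithm 1 guarantees
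$$R_T\le10^5\,\min\Big\{\frac q{q-2},\ \log_2(2T)\Big\}\ (\alpha\beta)^{-\frac1{q-1}}\ (kT)^{\frac{q-2}{2q-2}},$$
where $q/(q-2)=\infty$ for $q=2$. If the norm is Euclidean, this holds with $k=1$.

*Proof.* Put $A=12(8/\alpha)^{1/q}k^{1/2-1/q}$. Lemma 2.7 gives $\mathfrak R_m(4s)\le As^{1/q}\sqrt m$ for all $s>0$ and $m\le T$. Choose
$$s_0=\Big(\frac{2A}{\beta\sqrt T}\Big)^p,\qquad \tau_j=\Big(\frac{2As_j^{1/q}}{\beta s_j}\Big)^2=2^{-2j/p}\,T,\qquad m_j=\lceil\tau_j\rceil\le T.$$
These integers are admissible, because $As_j^{1/q}\sqrt{m_j}=\beta s_j\sqrt{\tau_jm_j}/2\le\Delta_j$.

We have $\tau_0=T\ge1$. For $1\le j\le L$, inequality (1) gives $s_j\le As_j^{1/q}$, so $\tau_j\ge1$ as well. Hence $m_j\le2\tau_j$ and $2^L\le T$. Since $2/p-1=1-2/q$, bound (3) becomes
$$R_T\le\beta s_0T\Big(1+8\sum_{j=0}^L2^{-j(1-2/q)}\Big).$$
The sum is at most $L+1\le\log_2(2T)$. It is also at most $2q/(q-2)$, because $1-2^{-r}\ge r/2$ on $[0,1]$. Finally,
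$$\beta s_0T=24^p\,8^{p-1}\,(\alpha\beta)^{1-p}\,(kT)^{1-p/2}.$$
The result follows from $p-1=\frac1{q-1}$, $1-\frac p2=\frac{q-2}{2q-2}$ and $17\cdot24^2\cdot8<10^5$. ∎

On $\ell_q$ balls, the better of this algorithm and one that ignores the hints is optimal.

**Theorem 3.2 (Minimax Regret on $\ell_q$ Balls).** Let $2<q<\infty$, let $\|\cdot\|=\|\cdot\|_q$, and let $\mathcal K$ be its unit ball. With $k=\min\{n,T\}$, put
$$W=\min\Big\{k^{\frac12-\frac1q}\sqrt T,\ \ \beta^{-\frac1{q-1}}(kT)^{\frac{q-2}{2q-2}}\Big\}.$$
Then $W/90\le V_T\le2\cdot10^5\frac q{q-2}\,W$.

*Proof.* Ignoring the hints gives $V_T\le3\mathfrak R_T(\mathcal K)\le72\,k^{1/2-1/q}\sqrt T$, by Lemma 3.9 and Lemma 2.7 with $s=1$. Theorem 3.1 with $\alpha=2^{2-q}$ gives the other upper bound.

For the lower bound, let $k'=\min\{n-1,T\}\ge k/2$. Apply Lemma 3.11 with $m=T$ and $u=h=e_n$. Let the sequence $v_t$ take each of the values $2e_1,\dots,2e_{k'}$ exactly $\lfloor T/k'\rfloor\ge T/(2k')$ times, and be zero otherwise. Each of the first $k'$ coordinates of $\frac14\sum_t\epsilon_tv_t$ has expected absolute value at least $\frac14\sqrt{T/k'}$. Jensen's inequality gives
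$$V_T\ge(a^p+b^p)^{1/p}-a,\qquad\text{where }a=\beta T,\quad b=\tfrac16k^{1/2-1/q}\sqrt T.$$
If $b\le a$, concavity of $r\mapsto(1+r)^{1/p}$ on $[0,1]$ bounds the right side below by $(2^{1/p}-1)b^pa^{1-p}$. If $b\ge a$, the right side is at least $(2^{1/p}-1)b$, since it decreases in $a$. Thus $V_T\ge(\sqrt2-1)W/36\ge W/90$. ∎

For a general body, define
$$\Gamma_T(\beta)\triangleq\max_{1\le m\le T}\ \sup_{s>0}\ \big\{\mathfrak R_m(s)-\beta sm\big\}. \tag{Cap Complexity}$$

**Theorem 3.3 (Hints on Arbitrary Convex Bodies).** For every convex body and every norm,
$$\tfrac1{10}\,\Gamma_T(10\beta)\ \le\ V_T(\beta)\ \le\ 36\log_2(2T)\,\Gamma_T(\beta/16).$$

*Proof.* The lower bound follows from Lemma 3.12 and $V_m\le V_T$.

Let $\Gamma=\Gamma_T(\beta/16)$. Taking $m=1$ and $s=D$, Lemma 2.4 gives $\Gamma\ge D/\sqrt8-D/32\ge D/4$. Choose $s_0=4\Gamma/(\beta T)$ and $m_j=\lceil2^{-j}T\rceil$. Then $\beta s_jm_j\ge4\Gamma$, so
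$$\mathfrak R_{m_j}(4s_j)\le\Gamma+\beta s_jm_j/4\le\Delta_j.$$
For $1\le j\le L$ we have $2^js_0\le\varrho\le2\Gamma$, which implies $2^j\le T$. Hence $L+1\le\log_2(2T)$, and $\beta s_jm_j\le8\Gamma$ for all $j\le L$. Now (3) gives $R_T\le4\Gamma+32\Gamma\log_2(2T)$. ∎

**Corollary 3.4 (Curvature is Necessary and Sufficient).** Fix $\mathcal K$, the norm and $\beta$, and let $T\to\infty$.

(a) If $\mathcal K$ is strictly convex, then $V_T=o(\sqrt T)$. Otherwise $V_T=\Theta(\sqrt T)$.

(b) For $q>2$, we have $V_T=\mathcal O(T^{(q-2)/(2q-2)})$ if and only if $\mathcal K$ is $(\alpha,q)$-uniformly convex for some $\alpha>0$.

*Proof.* Let $w(s)$ be the supremum of the diameters of the caps of height $s$. Lemmas 2.4 and 3.12 give
$$w(s)\sqrt{m/8}\le10\,(V_m+\beta sm). \tag{4}$$

(a) If the boundary of $\mathcal K$ contains a segment, then $w$ is bounded away from zero. Letting $s\to0$ in (4) gives $V_T=\Omega(\sqrt T)$. The matching upper bound is $V_T\le3\mathfrak R_T(\mathcal K)\le 3D\sqrt{nT}$.

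If $\mathcal K$ is strictly convex, then $w(s)\to0$ as $s\to0$. Indeed, compactness would otherwise produce two distinct points of $\mathcal K$ on one supporting hyperplane. By Lemma 2.4, the integers $m_j=\lceil4n\,w(4s_j)^2/(\beta s_j)^2\rceil$ are admissible. Then (3) gives
$$R_T\le\beta s_0T+8\beta\max\{\varrho,s_0\}+\frac{16n}{\beta s_0}\sum_{j\ge0}2^{-j}w(2^{j+2}s_0)^2.$$
Take $s_0=\gamma/\sqrt T$ for a fixed $\gamma>0$. The series tends to zero by dominated convergence. So $\limsup V_T/\sqrt T\le\beta\gamma$, and $\gamma$ is arbitrary.

(b) One direction is Theorem 3.1. For the other, suppose $V_m=\mathcal O(m^{1-p/2})$. For $s\le1$, take $m=\lceil s^{-2/p}\rceil$ in (4). This gives $w(s)\le Cs^{1/q}$ for a constant $C$, and the bound extends to $s>1$ since $w\le D$.

Given $x,y\in\mathcal K$ and $s>d(\frac{x+y}2)$, choose $u$ with $g_u(\frac{x+y}2)\le s$. As $g_u$ is affine and nonnegative on $\mathcal K$, both points lie in $\mathcal C(u,2s)$. Thus $\|x-y\|^q\le2C^qs$. Let $s$ decrease to $d(\frac{x+y}2)$. ∎

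**Remark 3.5 (Explicit Layers for $\ell_q$ Balls).** In the setting of Theorem 3.2, put $\kappa_j=(s_j/n)^{1-2/q}$ and $N_j(x)=\sum_i\max\{|x_i|^q,\kappa_jx_i^2\}$. One may replace $G_j$ by
$$\tilde G_j=\frac{(N_j-1+3qs_j)_+}{2\beta s_j\kappa_j}.$$
Indeed, $\|x\|_q^q\le N_j(x)\le\|x\|_q^q+s_j$, and $N_j-\kappa_j\|\cdot\|_2^2$ is convex. The numerator is positive wherever $d<3s_j$. So for $x,y$ as in Lemma 3.7(c),
$$J_{\tilde G_j}(x,y)\ge\frac{\|x-y\|_q^2}{4\beta s_j}\ge\|x-y\|_q-\beta s_j.$$
Since $0\le\tilde G_j\le(3q+1)/(2\beta\kappa_j)$, the proof of Corollary 3.10 gives $R_T\le\beta s_0T+\mathcal O_q\big(\beta^{-1}(n/s_0)^{1-2/q}\big)$. Optimizing $s_0$ gives the rate of Theorem 3.1 with $k=n$. Each round is then an explicit convex program.

**Remark 3.6 (Wrong Hints).** Suppose the last inequality in (Hint) may fail in at most $B\ge1$ rounds, where $B$ is known. Put $m=\lceil B/\beta\rceil$ and $\tau=2\mathfrak R_m(\mathcal K)/(\beta m)$. Add to $F$ the $\beta\tau$-stable function on $\mathcal K$ given by Lemma 2.6, and play $x_t-\delta_th_t$ with $\delta_t=\min\{d(x_t),\tau\}$.

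By (2) and Lemma 3.8, Lemma 3.9 applies with $\lambda_t=\beta(\delta_t+s_0)$. Each wrong hint costs at most an additional $(1+\beta)\tau$. Hence (3) holds with the extra term $4\mathfrak R_{\lceil B/\beta\rceil}(\mathcal K)$.

### 3.3 Technical Lemmas

Lemmas 3.7 and 3.8 show that the cost of a step is proportional to the slack. Lemma 3.9 and Corollary 3.10 turn this into (3). The last two lemmas give the lower bounds.

**Lemma 3.7 (One Layer).** Each layer has the following properties.

(a) $G_j$ is convex and lower semicontinuous on $\mathcal K$.

(b) $\Delta_j(3-d/s_j)_+\le G_j\le\Delta_j(4-d/s_j)_+$.

(c) If $x,y\in\mathcal K$, $d(x)<2s_j$ and $\|y-x\|\le s_j$, then $J_{G_j}(x,y)\ge\|x-y\|-\beta s_j$.

*Proof.* We drop the index $j$. Since $0\le\psi_u\le\Delta$, everywhere on $\mathcal K$ we have
$$\Delta(3-g_u/s)_+\le f_u\le\Delta(4-g_u/s)_+. \tag{5}$$
Taking the supremum over $u$ proves (b).

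The function $f_u$ is nonnegative, is convex on the cap, and vanishes where $g_u\ge4s$. Along a segment leaving the cap, it is convex up to the exit point and equals zero there. It is therefore nonincreasing up to that point, and its continuation by zero is convex. It is lower semicontinuous where $g_u<4s$ because $\psi_u$ is, and elsewhere because it takes its minimum value. Both properties pass to suprema, which proves (a).

For (c), let $z=(x+y)/2$. Then $d(z)<5s/2$, so $G(z)>\Delta/2$ by (b). Consider any $u$ with $f_u(z)>\Delta/2$. By (5), $g_u(z)<7s/2$. Since $x$ and $y$ are within $s/2$ of $z$, both belong to $\mathcal C(u,4s)$.

On this cap, $\psi_u+\Delta(3-g_u/s)$ is $\beta s$-stable, lies below $G$, and equals $f_u$ at $z$. Hence
$$G(x)+G(y)\ge2f_u(z)+\|x-y\|-\beta s.$$
Take the supremum over these $u$. ∎

**Lemma 3.8 (Stability Proportional to the Slack).** Let $H$ be the sum of $F$ and a convex function, and let $x$ minimize $H$ over $\mathcal K$. Then, for all $y\in\mathcal K$,
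$$H(y)-H(x)\ge\|y-x\|-\beta\max\{d(x),s_0\}.$$

*Proof.* Let $j$ be the least index with $d(x)<2s_j$. Then $j\le L$ and $s_j\le\max\{d(x),s_0\}$. If $\|y-x\|\le s_j$, then (2) and Lemma 3.7 give
$$H(y)-H(x)\ge2J_{G_j}(x,y)\ge2\big(\|y-x\|-\beta s_j\big)_+,$$
which suffices. At distance exactly $s_j$, the right side is $2(1-\beta)s_j\ge s_j$. Convexity of $H$ then gives $H(y)-H(x)\ge\|y-x\|$ for every farther point $y$. ∎

**Lemma 3.9 (Regret of the Leaders).** Let $\Phi:\mathcal K\to[0,M]$, and let $x_t$ minimize $H_{t-1}=\Phi+\sum_{i<t}\langle c_i,\cdot\rangle$ over $\mathcal K$. Suppose that $H_{t-1}(y)-H_{t-1}(x_t)\ge\|y-x_t\|-\lambda_t$ for all $y\in\mathcal K$ and all $t$. Then, for all $a\in\mathcal K$,
$$\sum_{t=1}^T\langle c_t,x_t-a\rangle\le M+\sum_{t=1}^T\lambda_t\|c_t\|_*.$$
In particular, $V_T\le3\mathfrak R_T(\mathcal K)$.

*Proof.* The difference $H_{t-1}(y)-H_{t-1}(x_t)$ is nonnegative and $\|c_t\|_*\le1$. So this difference is at least $\|c_t\|_*(\|y-x_t\|-\lambda_t)$. Adding $\langle c_t,y\rangle\ge\langle c_t,x_t\rangle-\|c_t\|_*\|y-x_t\|$ yields
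$$\inf H_t\ge\inf H_{t-1}+\langle c_t,x_t\rangle-\lambda_t\|c_t\|_*.$$
Sum over $t$, and use $\inf H_0\ge0$ and $\inf H_T\le M+\sum_t\langle c_t,a\rangle$. For the last claim, play $x_t$ with $\Phi$ given by Lemma 2.6 for $\mathcal C=\mathcal K$ and $m=T$, and use (2). ∎

**Corollary 3.10 (Regret of Algorithm 1).** For admissible parameters, Algorithm 1 satisfies (3).

*Proof.* Lemma 3.7(b) gives $0\le F\le8\sum_j\Delta_j=4\beta\sum_js_jm_j$. By Lemma 3.8, Lemma 3.9 applies with $\lambda_t=\beta(d(x_t)+s_0)$. By (Hint),
$$\langle c_t,a_t\rangle\le\langle c_t,x_t\rangle-\beta d(x_t)\|c_t\|_*.$$
The terms containing $d(x_t)$ cancel, leaving $R_T\le\beta s_0T+\sup F$. ∎

**Lemma 3.11 (A Constant Hint).** Let $\|u\|_*=\|h\|=\langle u,h\rangle=1$. Let $v_1,\dots,v_m$ be predictable, with $\|v_t\|_*\le2$ and $\langle v_t,h\rangle=0$, and put $Z=\sum_t\epsilon_tv_t$. Then, for every $s>0$,
$$V_m\ \ge\ \mathbb E\,\sigma_{\mathcal K}(\beta mu+Z/4)-\beta m\,\sigma_{\mathcal K}(u)\ \ge\ \tfrac14\mathbb E\,\sigma_{\mathcal C(u,s)}(Z)-\beta sm.$$

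*Proof.* Take $h_t=-h$ and $c_t=-\beta u-\epsilon_tv_t/4$. Then $\|c_t\|_*\le1$ and $\langle c_t,h_t\rangle=\beta$, so (Hint) holds. Since $\epsilon_t$ is independent of $(a_t,v_t)$, every player has $\mathbb E\langle c_t,a_t\rangle\ge-\beta\sigma_{\mathcal K}(u)$. This proves the first inequality. For the second, restrict the maximum defining $\sigma_{\mathcal K}(\beta mu+Z/4)$ to the cap. ∎

**Lemma 3.12 (Lower Bound from Caps).** For all $m\ge1$ and $s>0$, we have $\mathfrak R_m(s)\le10(V_m+\beta sm)$.

*Proof.* We may assume $s\le D$. First choose $v$ with $\|v\|_*=1$ and $\sigma_{\mathcal K}(v)+\sigma_{\mathcal K}(-v)=D$. Since $n\ge2$, there is a unit vector $h$ with $\langle v,h\rangle=0$. Choose $u$ with $\|u\|_*=\langle u,h\rangle=1$. Lemma 3.11, with $v_t=v$ and a cap of height $D$, gives $V_m\ge D(\sqrt m/12-\beta m)$. As $V_m\ge0$ and $s\le D$, it follows that
$$s\sqrt m\le12(V_m+\beta sm). \tag{6}$$

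Now take any cap $\mathcal C=\mathcal C(u,s)$ and any predictable sequence with $\|v_t\|_*\le1$. Choose a unit vector $h$ with $\langle u,h\rangle=1$. The vectors $v_t'=v_t-\langle v_t,h\rangle u$ satisfy the assumptions of Lemma 3.11.

The variable $S=\sum_t\epsilon_t\langle v_t,h\rangle$ has mean zero and variance at most $m$. Since $\sigma_{\mathcal C}(Su)\le S\sigma_{\mathcal K}(u)+s(-S)_+$, we get $\mathbb E\,\sigma_{\mathcal C}(Su)\le s\sqrt m/2$. By subadditivity and Lemma 3.11,
$$\mathbb E\,\sigma_{\mathcal C}\Big(\sum_t\epsilon_tv_t\Big)\le\mathbb E\,\sigma_{\mathcal C}\Big(\sum_t\epsilon_tv_t'\Big)+\frac{s\sqrt m}2\le4(V_m+\beta sm)+\frac{s\sqrt m}2.$$
Conclude with (6). ∎

## 4 Conclusion

In fixed dimension, the optimal regret with a hint on $q$-uniformly convex sets, $q>2$, is of order $T^{(q-2)/(2q-2)}$. The exponent increases from $0$ to $1/2$ with $q$, as conjectured in [DFHJ17]. The earlier rate $T^{(q-2)/(q-1)}$ describes the regime $T\le n$. The proof keeps the mechanism of the gauge barrier, a step cost proportional to the slack, and extends it to every convex body.

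Two questions remain. The general layered barrier involves a supremum over all caps, and we give no efficient way to evaluate it outside the case of Remark 3.5. The algorithm also needs to know $\beta$, and it would be useful to adapt to the quality of the hints.

## Appendix A. Consequences of Set Uniform Convexity

We prove Lemma 2.7 in two steps. Uniform convexity first makes an explicit function of the slack stable. A stable function then bounds the complexity, with square-root growth once $m$ exceeds the dimension.

**Lemma A.1 (A Stable Function of the Slack).** Let $\mathcal K$ be $(\alpha,q)$-uniformly convex, and let $\mathcal C\subset\mathcal K$ be a convex body on which $d\le s$, where $s\le\varrho$. For $k\ge1$, put $w=(2s/\alpha)^{1/q}$ and $\mu=wk^{-1/q}$. Then
$$\psi=\frac{2}{\alpha\mu^{q-1}}(s-d)+\frac1\mu(s-d)^2$$
is $2\mu$-stable on $\mathcal C$ and takes values in $[0,2k\mu]$.

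*Proof.* The function $s-d$ is continuous, convex and nonnegative on $\mathcal C$, hence so is $\psi$. By (1), $s\le w$. Therefore
$$\psi\le w^q\mu^{1-q}+w^2/\mu=(k+k^{2/q})\mu\le2k\mu.$$

Fix $x,y\in\mathcal C$. Put $b=|d(x)-d(y)|$, $a=\|x-y\|-b\ge0$ and $\bar d=(d(x)+d(y))/2$. For $\|z\|\le1$, the points $x+d(x)z$ and $y+d(y)z$ lie in $\mathcal K$ and are at distance at least $a$. Their midpoint thus has slack at least $\frac\alpha{4q}a^q$, so
$$\frac{x+y}2+\Big(\bar d+\frac\alpha{4q}a^q\Big)z\in\mathcal K.$$
As $z$ is arbitrary, $d(\frac{x+y}2)\ge\bar d+\frac\alpha{4q}a^q$. This gives $J_{s-d}(x,y)\ge\frac\alpha{2q}a^q$. Since $0\le s-d(\frac{x+y}2)\le s-\bar d$, we also have $J_{(s-d)^2}(x,y)\ge b^2/2$. By Young's inequality,
$$J_\psi(x,y)\ge\frac{a^q}{q\mu^{q-1}}+\frac{b^2}{2\mu}\ge(a-\mu)+(b-\mu)=\|x-y\|-2\mu.\qquad∎$$

The next proof uses the Prékopa–Leindler inequality. It states that if nonnegative integrable functions on $\mathbb R^n$ satisfy $\phi_1(x)\phi_2(y)\le\phi_3(\frac{x+y}2)^2$ for all $x,y$, then $\int\phi_1\int\phi_2\le(\int\phi_3)^2$.

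**Theorem A.2 (Stability Bounds Complexity).** Let $\mathcal C\subset\mathbb R^n$ be a convex body, let $\lambda>0$, and put $k=\min\{n,m\}$. If $\psi:\mathcal C\to[0,k\lambda]$ is $\lambda$-stable, then $\mathfrak R_m(\mathcal C)\le6\lambda\sqrt{km}$.

*Proof.* Let $Z=\sum_{t\le m}\epsilon_tv_t$ be as in Definition 2.3. Throughout, $v$ denotes a vector with $\|v\|_*\le1$.

*Case $m\le n$.* Put $\psi^*(\theta)=\max_{x\in\mathcal C}\{\langle\theta,x\rangle-\psi(x)\}$. Applying stability to the maximizers at $\theta+v$ and $\theta-v$ gives
$$\psi^*(\theta+v)+\psi^*(\theta-v)\le2\psi^*(\theta)+\lambda.$$
Hence $\mathbb E\psi^*(Z)\le\psi^*(0)+m\lambda/2\le m\lambda/2$. Since $\sigma_{\mathcal C}\le\psi^*+m\lambda$, we obtain $\mathbb E\sigma_{\mathcal C}(Z)\le3m\lambda/2$.

*Case $m>n$.* Define
$$\Lambda(\theta)=\ln\Big(\frac1{\operatorname{vol}\mathcal C}\int_{\mathcal C}e^{\langle\theta,x\rangle-\psi(x)/\lambda}\,dx\Big),$$
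so that $\Lambda(0)\le0$. Let $\pi_\theta$ be the probability density proportional to the integrand on $\mathcal C$, and zero elsewhere. Stability gives
$$e^{\langle v,x\rangle/\lambda}\pi_\theta(x)\cdot e^{-\langle v,y\rangle/\lambda}\pi_\theta(y)\le e\,\pi_\theta\Big(\frac{x+y}2\Big)^2.$$
For independent $X,X'$ with density $\pi_\theta$, the Prékopa–Leindler inequality yields $\mathbb E\,e^{\langle v,X-X'\rangle/\lambda}\le e$. By symmetry and $\cosh r\ge1+r^2/2$,
$$\operatorname{Var}\langle v,X\rangle\le(e-1)\lambda^2\le2\lambda^2.$$
This variance is the second derivative of $\Lambda$ at $\theta$ in direction $v$. So for every $\theta$ and every $\eta>0$,
$$\tfrac12\big(\Lambda(\theta+\eta v)+\Lambda(\theta-\eta v)\big)\le\Lambda(\theta)+\eta^2\lambda^2.$$
It follows that $\mathbb E\Lambda(\eta Z)\le m\eta^2\lambda^2$.

To bound $\Lambda$ below, let $\bar x$ be the centroid of $\mathcal C$, and let $x^*$ maximize $\langle\theta,\cdot\rangle$ over $\mathcal C$. Restrict the integral to $(x^*+\mathcal C)/2$, which has volume $2^{-n}\operatorname{vol}\mathcal C$. Jensen's inequality and $\psi/\lambda\le n$ give
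$$\Lambda(\theta)\ge\tfrac12\sigma_{\mathcal C}(\theta)+\tfrac12\langle\theta,\bar x\rangle-2n.$$
Since $\mathbb EZ=0$, we obtain $\frac\eta2\mathbb E\sigma_{\mathcal C}(Z)\le2n+m\eta^2\lambda^2$. The choice $\eta=\lambda^{-1}\sqrt{2n/m}$ gives $\mathbb E\sigma_{\mathcal C}(Z)\le4\sqrt2\,\lambda\sqrt{nm}\le 6\lambda\sqrt{nm}$. ∎

*Proof of Lemma 2.7.* Replacing $s$ by $\min\{s,\varrho\}$, we may assume $s\le\varrho$. Lemma A.1 and Theorem A.2, with $\lambda=2\mu$, give the first claim.

For the Euclidean case, the midpoint of any two points of $\mathcal C$ has slack at most $s$. By Definition 2.2, the diameter of $\mathcal C$ is at most $(4qs/\alpha)^{1/q}\le2(2s/\alpha)^{1/q}$. Lemma 2.4 concludes the proof. ∎
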